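# Optimal error bounds for Schmüdgen relaxations of quadratic minimization on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Laurent showed that, for a quadratic polynomial $x^TAx+b^Tx+c_0$ on $[0,1]^n$, the Schmüdgen relaxation of order $dn$ has error at most $1/d$ times the sum of the positive diagonal entries of $A$. We determine how far this bound can be improved. The factor $1/d$ can be replaced by $C/d^4$, with $C$ an absolute constant, whatever the other coefficients are. This is optimal up to the value of $C$ for every $n\ge4$ and every $d\ge1$, by examples that depend on $n$ and $d$. For $n\le3$ the error decays faster than any power of $d$.

**Key words.** Positivstellensatz, box constrained quadratic programming, sums of squares, positive linear operators, degree lower bounds.

**AMS subject classifications.** 90C20, 90C22, 90C23, 41A36

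## 1. Introduction

We consider the box constrained quadratic program
$$p_{\min}:=\min_{x\in Q}p(x),\qquad Q=[0,1]^n,\quad p=x^TAx+b^Tx+c_0,\tag{1.1}$$
where $A$ is symmetric. If no diagonal entry of $A$ is positive, the minimum is attained at a vertex and the problem is combinatorial. The continuous part of the problem is thus measured by
$$\operatorname{tr}_+(p):=\sum_{i\in I_+}A_{ii},\qquad I_+:=\{i\mid A_{ii}>0\}.$$
De Klerk and Laurent [5] bounded the error of the semidefinite relaxations of (1.1) in terms of this quantity alone. Later bounds converge faster, but they grow with the off-diagonal and linear coefficients. We find the best possible bound in terms of $\operatorname{tr}_+(p)$, up to an absolute constant, for all dimensions $n\ge4$ and all orders $r\ge n$.

The rest of the introduction reviews earlier bounds, states the main result and lists the tools. Section 2 proves the upper bounds and Section 3 the lower bounds.

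**Some notation.** We write $p_{\max}$ for the maximum of $p$ on $Q$, and $|\cdot|$ for the Euclidean norm. The polynomials $x_1,1-x_1,\dots,x_n,1-x_n$ are denoted by $g_1,\dots,g_{2n}$. Within proofs, the constant $C$ may change from line to line.

### 1.1. Positivity certificates and relaxations

Let $T_r$ be the cone of sums of polynomials $h^2\prod_{j\in J}g_j$ of degree at most $r$, where $h\in\mathbb R[x]$ and $J\subseteq\{1,\dots,2n\}$. Note that $T_rT_s\subseteq T_{r+s}$. By Schmüdgen's theorem [13], the semidefinite bounds
$$p^{(r)}_{\rm sch}:=\sup\{t\mid p-t\in T_r\}$$
increase to $p_{\min}$. We study the worst-case error
$$E(n,r):=\sup\Big\{\frac{p_{\min}-p^{(r)}_{\rm sch}}{\operatorname{tr}_+(p)}\ \Big|\ p\text{ quadratic in }n\text{ variables},\ \operatorname{tr}_+(p)>0\Big\}.$$

### 1.2. Known and new error bounds

**Theorem 1.1** (de Klerk and Laurent [5, Theorem 2.1 and Proposition 2.4]). *For every quadratic $p$ and every integer $d\ge2$,*
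$$p_{\min}-p^{(dn)}_{\rm sch}\le\frac{\operatorname{tr}_+(p)}{d}.$$
*Moreover, $\operatorname{tr}_+(p)\le4(p_{\max}-p_{\min})$.*

For polynomials of any fixed degree in a fixed number of variables, Laurent and Slot [10] proved an error bound $O(r^{-2})$. Blomenhofer et al. [4] recently announced the bound $O(r^{-4})$, with formal proofs, and showed that a quartic in four variables attains this rate. Both upper bounds are proportional to $p_{\max}-p_{\min}$, with constants depending on $n$. The ratio $(p_{\max}-p_{\min})/\operatorname{tr}_+(p)$ is unbounded, so they give no upper bound on $E(n,r)$, even for fixed $n$.

Our main result is the following.

**Theorem 1.2.** *There are absolute constants $C,c>0$ with the following properties.*

(i) *For every quadratic $p$ and all integers $d_1,\dots,d_n\ge1$,*
$$p-p_{\min}+C\sum_{i\in I_+}\frac{A_{ii}}{d_i^4}\in T_r,\qquad r=\max(d_1+\dots+d_n,\,2).$$

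(ii) *If the quadratic $p$ is positive on $Q$, then $p\in T_r$ for some*
$$r\le\max\Big(n+|I_+|\Big(\frac{C\operatorname{tr}_+(p)}{p_{\min}}\Big)^{1/4},\,2\Big).$$

(iii) *For all integers $r\ge n\ge4$, there is a quadratic $p$ in $n$ variables with $\operatorname{tr}_+(p)>0$ and*
$$p_{\min}-p^{(r)}_{\rm sch}\ge c\Big(\frac nr\Big)^4\max\{\operatorname{tr}_+(p),\ p_{\max}-p_{\min}\}.$$

Taking $d_i=\lfloor r/n\rfloor$ in (i), we obtain
$$c\,(n/r)^4\le E(n,r)\le16C\,(n/r)^4\qquad\text{for all }r\ge n\ge4.\tag{1.2}$$
The restriction $n\ge4$ is necessary for the lower bound (Proposition 2.5). Table 1.1 compares the results.

| | Upper bound | Constant | Lower bound |
|---|---|---|---|
| [5] | $(n/r)\operatorname{tr}_+(p)$ | absolute | none given |
| [10] | $r^{-2}(p_{\max}-p_{\min})$ | depends on $n$ | none given |
| [4] | $r^{-4}(p_{\max}-p_{\min})$ | depends on $n$ | $r^{-4}$, for a quartic |
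| Theorem 1.2 | $(n/r)^4\operatorname{tr}_+(p)$ | absolute | matching, for quadratics and $r\ge n\ge4$ |

*Table 1.1. Error at order $r$. The upper bounds are stated for quadratic $p$.*

### 1.3. Positive operators and other tools

The proof in [5] uses the Bernstein operator, which fixes $1$ and $x$ and changes $x^2$ by $O(1/d)$. Its tensor powers therefore affect only the diagonal terms of $p$. We keep this scheme. However, by a theorem of Korovkin (see [6]), a positive operator from $C[0,1]$ to the polynomials of degree at most $d$ cannot do better than order $d^{-2}$. We use instead operators of the form
$$Uf=\sum_jK_j\cdot(f\circ\varphi_j),\tag{1.3}$$
in which the nodes $\varphi_j$ are themselves polynomials.

We need two classical facts. By the Markov–Lukács theorem [16, §1.21], a univariate polynomial of degree $m$ that is nonnegative on $[0,1]$ belongs to $T_m$. By Markov's inequality [6], any univariate polynomial $f$ of degree $m$ satisfies $\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|$. We also use a result on sections of the cube.

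**Theorem 1.3** (Ball and Prodromou [3]). *For every linear subspace $V\subseteq\mathbb R^n$, there is a random vector $z\in V\cap[-1,1]^n$ such that $\mathbb E\,(u^Tz)^2\ge|u|^2$ for all $u\in V$.*

## 2. Upper bounds

We first show that a nonnegative quadratic has an exact certificate on every box that is far enough from the boundary of $Q$, relative to its side lengths. We then construct an operator (1.3) whose nodes stay in such boxes.

### 2.1. An exact certificate on a smaller box

**Lemma 2.1.** *Let $q$ have degree at most two and be nonnegative on $[-2,2]^n$. Then $q$ is a sum of terms*
$$\ell(y)^2\prod_{i=1}^na_i(y_i),$$
*where $\ell$ is affine and each $a_i$ is a univariate polynomial, nonnegative on $[-1,1]$. Each term has degree at most $3$ in each variable and total degree at most $n+2$.*

**Proof.** Write the matrix of the quadratic part of $q$ as $P-N$, where $P,N\succeq0$ and $PN=0$. Theorem 1.3, applied to the range of $N$, gives $z\in[-1,1]^n$ with $Pz=0$ and $z^TNz\ge\operatorname{tr}N$. For $y\in[-1,1]^n$ it follows that
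$$0\le\tfrac12\big(q(y+z)+q(y-z)\big)=q(y)-z^TNz\le q(y)-\operatorname{tr}N.$$
Hence, for each $s\in\{\pm1\}^n$, the quadratic
$$q_s(y):=q(y)-\operatorname{tr}N+(y-s)^TN(y-s)$$
is nonnegative on $[-1,1]^n$. Its quadratic part has matrix $P$. If $a$ minimizes $q_s$ on $[-1,1]^n$, then
$$q_s(y)=q_s(a)+\sum_i\partial_iq_s(a)(y_i-a_i)+(y-a)^TP(y-a).\tag{2.1}$$
Here $q_s(a)\ge0$, each linear term is nonnegative on $[-1,1]$ by optimality, and the last term is a sum of squares of affine functions.

Put $\beta_s(y)=\prod_i(1+s_iy_i)/2$. For $y\in[-1,1]^n$, these numbers form the distribution of independent signs $s_i$ with means $y_i$. Therefore
$$\sum_s\beta_s(y)\,(y-s)^TN(y-s)=\sum_iN_{ii}(1-y_i^2),$$
and so
$$q=\sum_s\beta_sq_s+\sum_iN_{ii}y_i^2.$$
Inserting (2.1) gives the representation. ∎

Call a closed interval *inner* if the interval with the same center and twice the length is contained in $[0,1]$. Closed subintervals of inner intervals are inner. Every single point of $[0,1]$ is inner, including $0$ and $1$.

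### 2.2. The univariate case

Fix an even integer $k\ge4$. In the next two lemmas, constants depend only on $k$. Theorem 1.2 needs only $k=4$. We start from a generalized Jackson kernel, a standard tool (see [6]), and modify it at the endpoints.

**Lemma 2.2.** *For every even $D\ge2$, there are random variables $Y_x\in[0,1]$, indexed by $x\in[0,1]$, such that $Y_0=0$, $Y_1=1$ and*
$$\mathbb E|Y_x-x|^k\le C\big(x(1-x)D^{-2}+D^{-4}\big)^{k/2}.$$
*Moreover, for every interval $I$, the function $x\mapsto\mathbb P(Y_x\in I)$ is a polynomial of degree at most $CD$.*

**Proof.** The function
$$F(\xi)=\Big(\frac{\sin(D\xi/2)}{D\sin(\xi/2)}\Big)^2$$
is an even trigonometric polynomial of degree $D-1$. On $[-\pi,\pi]$ it is at most $\min(1,\pi^2/(D\xi)^2)$, and it is at least $1/2$ when $|\xi|\le1/D$. A random variable $\xi\in[-\pi,\pi]$ with density proportional to $F^{k+1}$ thus satisfies $\mathbb E|\xi|^{2k}\le CD^{-2k}$.

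Write $x=\sin^2(\theta/2)$ and set $W=\sin^2((\theta+\xi)/2)$. Taylor's formula gives
$$|W-x|\le\sqrt{x(1-x)}\,|\xi|+\xi^2/4,$$
so $W$ satisfies the moment bound. As a function of $\theta$, $\mathbb P(W\in I)$ is the convolution of an even function with an even trigonometric polynomial. It is therefore a polynomial in $x$ of degree at most $(k+1)D$.

The polynomial $e(x):=F(\theta)^k$ satisfies $e(0)=1$, $e(1)=0$ and $0\le e(x)\le\min(1,(D^2x)^{-k})$. Let $Y_x=0$ with probability $e(x)$, let $Y_x=1$ with probability $(1-e(x))e(1-x)$, and otherwise let $Y_x$ be an independent copy of $W$. The first two cases contribute at most $2D^{-2k}$ to the moment. ∎

**Lemma 2.3.** *There is a constant $C_k\ge1$ with the following property. Let $0<\eta\le1/10$, and let $D$ be a positive even integer with $D^2\eta\ge C_k$. Then there are finitely many polynomials $K_j,\varphi_j$ of degree at most $C_kD$ such that, on $[0,1]$:*

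(i) *$K_j\ge0$, $\sum_jK_j=1$ and $\sum_jK_j\varphi_j=x$;*

(ii) *$\sum_jK_j(\varphi_j-x)^2\le C_k\eta^2(D^2\eta)^{-k/2}$;*

(iii) *each interval $\varphi_j([0,1])$ has length at most $1/10$, and it is inner or contained in $[0,2\eta]$ or in $[1-2\eta,1]$.*

**Proof.** The constants $C$ below do not depend on $C_k$, which is chosen large at the end. Set
$$w(x)=\eta+\min(x,1-x),\qquad\tau(x)=\int_0^x\frac{dt}{w(t)}.$$
As $w$ is $1$-Lipschitz, the following hold for $x,y\in[0,1]$ and $0<u\le1$:
$$|\tau(x)-\tau(y)|\le u\ \Longrightarrow\ |x-y|\le2u\,w(x),\tag{2.2}$$
$$|\tau(x)-\tau(y)|\ge u\ \Longrightarrow\ |x-y|\ge u\,w(x)/2.\tag{2.3}$$
Since $\tau(1)\ge1$, we can partition $[0,1]$ into consecutive intervals $I_j$, on each of which $\tau$ increases by the same amount $h\in[1/200,1/100]$. Let $c_j$ be the midpoint of $I_j$ in the coordinate $\tau$, and put $w_j=w(c_j)$. Then (2.2) and (2.3) give
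$$|y-c_j|\le0.03\,w_j\ \text{ for }y\in I_{j-1}\cup I_j\cup I_{j+1},\qquad\min(c_j,1-c_j)\ge h\eta/4.\tag{2.4}$$
Terms with an index out of range are omitted. Define
$$K_j(x)=\mathbb P(Y_x\in I_j),\qquad\chi_j=K_{j-1}+K_j+K_{j+1},\qquad\psi_j=\chi_jx+(1-\chi_j)c_j.$$
Since $D^{-2}\le\eta$, Lemma 2.2 implies
$$\mathbb E|Y_x-x|^l\le C\,(w(x)/D^2)^{l/2}\qquad(1\le l\le k).\tag{2.5}$$

*The range of $\psi_j$.* We claim that
$$|\psi_j(x)-c_j|=\chi_j(x)\,|x-c_j|\le0.06\,w_j.\tag{2.6}$$
We may assume $|x-c_j|>0.06\,w_j$. Then $w(x)\le18|x-c_j|$, and (2.4) gives
$$\chi_j(x)\le\mathbb P\big(|Y_x-x|\ge|x-c_j|/2\big).$$
By Chebyshev's inequality and (2.5), $\chi_j(x)|x-c_j|\le C/D^2$. This is at most $0.06\,\eta$ when $C_k$ is large, which proves (2.6).

*The distance from $\psi_j$ to $x$.* Let $Y,Y'$ be independent copies of $Y_x$, lying in the intervals with indices $J,J'$. Put $Z=\max(|Y-x|,|Y'-x|)$, and let $B$ be the event $|J-J'|\ge2$. On $B$ we have $|\tau(Y)-\tau(Y')|\ge h$, so $Z\ge hw(x)/4$ by (2.3). On $B$, (2.2) then gives
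$$|x-c_J|\le Z+hw(Y)\le Z+h(w(x)+Z)\le6Z.$$
Thus, for $l=1,2$,
$$\begin{aligned}\sum_jK_j|\psi_j-x|^l&\le\sum_jK_j(1-\chi_j)|x-c_j|^l=\mathbb E\big[1_B\,|x-c_J|^l\big]\\&\le C\,w(x)^{l-k}\,\mathbb EZ^k\le C\,\eta^l(D^2\eta)^{-k/2}.\end{aligned}\tag{2.7}$$
The last step uses (2.5), $w\ge\eta$ and $l\le k/2$.

*Correcting the mean.* The polynomial $\mu=\sum_jK_j\psi_j-x$ has degree at most $CD$. It vanishes at $0$ and $1$, because $Y_0=0$ and $Y_1=1$. By (2.7) and Markov's inequality, $|\mu|\le C\eta(D^2\eta)^{-2}$ and $|\mu'|\le C(D^2\eta)^{-1}$ on $[0,1]$. For large $C_k$ this gives
$$|\mu(x)|\le\min(x,\ 1-x,\ h\eta/4).\tag{2.8}$$
Set $\varphi_j=\psi_j-\mu$. Then (i) holds, and (ii) follows from (2.7), since
$$\sum_jK_j(\varphi_j-x)^2=\sum_jK_j(\psi_j-x)^2-\mu^2.$$

It remains to check (iii). The value $\psi_j(x)$ lies between $x$ and $c_j$, so (2.4) and (2.8) give $0\le\varphi_j\le1$. By (2.6) and (2.8), $|\varphi_j-c_j|\le0.07\,w_j$. As $w_j\le0.6$, the range of $\varphi_j$ has length at most $1/10$. If $\min(c_j,1-c_j)\ge\eta$, then $w_j\le2\min(c_j,1-c_j)$ and the range is inner. Otherwise it lies within $2\eta$ of an endpoint. ∎

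**Proposition 2.4.** *For every integer $d\ge1$, there is an operator $U_d$ of the form (1.3) such that $K_j\ge0$ on $[0,1]$, each $\varphi_j([0,1])$ is inner, and $\deg K_j+3\deg\varphi_j\le d$. It satisfies*
$$U_d1=1,\qquad U_dx=x,\qquad U_dx^2=x^2+v_d,$$
*where $\deg v_d\le\max(d,2)$ and $0\le v_d\le C/d^4$ on $[0,1]$, with $C$ an absolute constant. Constant nodes are counted as having degree $0$.*

**Proof.** For $d$ below any fixed threshold, we may take $U_df=(1-x)f(0)+xf(1)$.

For larger $d$, apply Lemma 2.3 with $k=4$, with $D$ the largest even integer not exceeding $d/(4C_4)$, and with $\eta=C_4/D^2$. By (i) and (ii), the resulting operator fixes $1$ and $x$, and it increases $x^2$ by $\sum_jK_j(\varphi_j-x)^2\le C_4D^{-4}$.

Whenever $\varphi_j([0,1])\subseteq[0,2\eta]$, replace the term $K_j\cdot(f\circ\varphi_j)$ by
$$K_j\Big(1-\frac{\varphi_j}{2\eta}\Big)f(0)+K_j\frac{\varphi_j}{2\eta}f(2\eta).$$
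This leaves the images of $1$ and $x$ unchanged. It adds $K_j\varphi_j(2\eta-\varphi_j)\in[0,\eta^2K_j]$ to the image of $x^2$. Treat the other endpoint symmetrically. All ranges are now inner, the degree bounds hold, and $0\le v_d\le C_4D^{-4}+\eta^2\le C/d^4$. ∎

### 2.3. The multivariate case

Let $U=U_{d_1}\otimes\dots\otimes U_{d_n}$. This operator fixes $1$, $x_i$ and $x_ix_l$ for $i\ne l$. With $C$ as in Proposition 2.4, we obtain the following analogue of [5, (2.3)]:
$$\begin{aligned}p-p_{\min}+C\sum_{i\in I_+}\frac{A_{ii}}{d_i^4}=U(p-p_{\min})&+\sum_{i\in I_+}A_{ii}\Big(\frac C{d_i^4}-v_{d_i}(x_i)\Big)\\&+\sum_{i\notin I_+}|A_{ii}|\,v_{d_i}(x_i).\end{aligned}\tag{2.9}$$

**Proof of Theorem 1.2 (i) and (ii).** The two sums on the right of (2.9) lie in $T_r$ by the Markov–Lukács theorem. With $q=p-p_{\min}$, the polynomial $Uq$ is a sum of terms
$$K^{(1)}(x_1)\cdots K^{(n)}(x_n)\;q\big(\varphi^{(1)}(x_1),\dots,\varphi^{(n)}(x_n)\big),\tag{2.10}$$
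where $(K^{(i)},\varphi^{(i)})$ is one of the pairs defining $U_{d_i}$.

Consider one such term. Fix the arguments of $q$ for which $\varphi^{(i)}$ is constant. Rescale the others so that $\varphi^{(i)}([0,1])$ becomes $[-1,1]$. These intervals are inner, so the rescaled quadratic satisfies the hypothesis of Lemma 2.1. Substitute the rescaled $\varphi^{(i)}$ into the representation given by that lemma. This writes (2.10) as a sum of products of a square and of univariate polynomials that are nonnegative on $[0,1]$. Each product has degree at most
$$\sum_i\big(\deg K^{(i)}+3\deg\varphi^{(i)}\big)\le r,$$
so it lies in $T_r$ by the Markov–Lukács theorem. This proves (i).

For (ii), take $d_i=\lceil(C\operatorname{tr}_+(p)/p_{\min})^{1/4}\rceil$ for $i\in I_+$, and $d_i=1$ otherwise. ∎

In dimension at most three, the replacement of nodes near the endpoints can be avoided. As in Anstreicher and Burer [1], we use tetrahedra and Diananda's theorem [7]: every copositive $4\times4$ matrix is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.

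**Proposition 2.5.** *If $n\le3$, then $E(n,r)=O(r^{-k})$ as $r\to\infty$, for every fixed $k$.*

**Proof.** We may assume that $n=3$ and that $k\ge4$ is even. In each variable use the operator of Lemma 2.3, with $\eta=1/10$ and with $D$ the largest even integer not exceeding $r/(5C_k)$. It increases $x^2$ by $O(r^{-k})$. As in (2.9), it suffices to show that each term (2.10) lies in $T_r$.

After reflecting some arguments of $q$, we have $\varphi^{(i)}([0,1])\subseteq[a_i,a_i+1/10]$ with $0\le a_i\le1/2$. The four affine functions
$$u_i-a_i\quad(i=1,2,3),\qquad\sum_i(a_i+1/10-u_i)$$
define a tetrahedron contained in $Q$. By Diananda's theorem, $q(u)$ is a sum of squares of affine functions plus a nonnegative combination of pairwise products of these four functions. Under the substitution $u_i=\varphi^{(i)}(x_i)$, each of the four becomes a sum of univariate polynomials that are nonnegative on $[0,1]$. Hence (2.10) has a certificate of degree at most $5C_kD\le r$. ∎

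## 3. Lower bounds

We show that, close to a vertex of $Q$, a certificate of high degree is well approximated by one of low degree. We then place a hard instance there. Rescaling near a boundary point was used for degree lower bounds in fixed dimension by Stengle [15] and by Baldi and Slot [2]. Nonnegative forms that are not sums of squares give the hypercube examples for Schmüdgen certificates in [4]. Here we also have to control the dependence on $n$.

### 3.1. Certificates near a vertex

For a vector $\theta$, we write $\sin^2\theta$ for the vector with entries $\sin^2\theta_i$.

**Lemma 3.1.** *Let $0<\lambda\le1/2$ and $\delta=\lambda n/r$. Suppose that $f\in T_r$ and that $f(x)\le M(\delta^2+\|x\|_\infty)^2$ on $Q$. Then, for every integer $k\ge1$, there is a sum $\sigma$ of squares of polynomials of degree at most $k$ such that*
$$\big|\delta^{-4}f(\sin^2(\delta y))-\sigma(y)\big|\le96\,Me^{2n}\lambda^{k-1}\qquad(y\in[-1,1]^n).$$

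**Proof.** Substituting $x_i=\sin^2\theta_i$ and $1-x_i=\cos^2\theta_i$ into the certificate gives $f(\sin^2\theta)=|s(\theta)|^2$. Here $s$ is a vector of real trigonometric polynomials of total degree at most $r$. By assumption, $|s(\theta)|\le\sqrt M(\delta^2+\|\theta\|_\infty^2)$ on $\mathbb R^n$.

Put $\rho=n/r$. Fix $y\in[-1,1]^n$ and a real unit vector $u$, and let $F(\zeta)=u^Ts(\rho\zeta y)$. This is a finite exponential sum with frequencies in $[-n,n]$. For real $t$ it satisfies $|F(t)|\le\sqrt M\rho^2(1+t^2)$.

The function $F(\zeta)e^{in\zeta}/(\zeta+i)^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. By the maximum principle, its modulus is at most $\sqrt M\rho^2$. Using conjugation for the lower half-plane, we get $|F(\zeta)|\le4\sqrt M\rho^2e^n$ for $|\zeta|\le1$.

Let $s_k$ be the Taylor polynomial of $s$ at $0$ of total degree $k$. Cauchy's estimates for $F$, evaluated at $\zeta=\lambda$ and applied for all $u$, give
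$$|s(\delta y)-s_k(\delta y)|\le8\sqrt M\rho^2e^n\lambda^{k+1}=8\sqrt M\delta^2e^n\lambda^{k-1}.$$
Since $|s(\delta y)|\le2\sqrt M\delta^2$, the polynomial $\sigma(y)=\delta^{-4}|s_k(\delta y)|^2$ has the required property. ∎

Adding variables that do not occur in $p$ does not change $p^{(r)}_{\rm sch}$, since they can be set to zero in any certificate.

### 3.2. The case of four variables

The Horn form
$$H(x)=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1}\qquad(x_6:=x_1)$$
is nonnegative on $\mathbb R^5_+$, but $H(y_1^2,\dots,y_5^2)$ is not a sum of squares (see [12, Chapter 5]). Hence neither is its dehomogenization $h(y)=H(y_1^2,\dots,y_4^2,1)$. The cone of sums of squares of degree at most four is closed. So $h$ has distance $\gamma>0$ from this cone, in the supremum norm on $[-1,1]^4$.

**Proposition 3.2.** *There is an absolute constant $\lambda\in(0,1/2]$ such that, for every $r\ge4$ and with $\delta=4\lambda/r$, the quadratic $p=H(x_1,\dots,x_4,\delta^2)$ satisfies*
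$$\operatorname{tr}_+(p)=4,\qquad p_{\min}=0,\qquad p_{\max}\le25,\qquad p^{(r)}_{\rm sch}\le-\lambda\delta^4.$$

**Proof.** The first three claims are immediate, as $p(\delta^2,0,0,0)=0$. Suppose that $f=p+\lambda\delta^4\in T_r$. Lemma 3.1 applies with $M=16$ and $k=2$. Since $\delta\le\lambda$, we also have
$$\delta^{-4}f(\sin^2(\delta y))=h(y)+O(\lambda)\quad\text{on }[-1,1]^4,$$
with an absolute implied constant. Hence $\gamma\le C\lambda$, which is false for small $\lambda$. ∎

### 3.3. The case of many variables

To gain the factor $n^4$, we need instances that resist squares of degree proportional to $n$.

**Theorem 3.3** (Grigoriev [9], Schoenebeck [14]). *There are constants $\Delta\in\mathbb N$ and $\beta>0$ with the following property. Choose $\Delta\nu$ equations $y_iy_jy_l=\pm1$ in $\nu$ unknowns, with independent uniformly random triples and signs. With probability tending to one as $\nu\to\infty$:*

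(a) *no $y\in\{\pm1\}^\nu$ satisfies more than $3/4$ of the equations;*

(b) *there is a linear functional $L$ on the real functions on $\{\pm1\}^\nu$ such that $L(1)=1$, $L(f^2)\ge0$ whenever $\deg f\le\beta\nu$, and $L(y_iy_jy_l)$ equals the right-hand side of each equation.*

We pass to a graph $G=(V,\mathcal E)$ by the construction of [8], as in [14]. A vertex consists of an equation and one of the four assignments to its three unknowns that satisfy it. Two vertices are adjacent when their assignments conflict. There are $N=4\Delta\nu$ vertices, and (a) shows that the stability number $\alpha$ is at most $3N/16$.

Two random equations share an unknown with probability at most $9/\nu$, so the expected number of edges is $O(N)$. For every large $\nu$ we may therefore fix a system satisfying (a), (b) and $|\mathcal E|\le CN$.

Let $z_v(y)\in\{0,1\}$ indicate that $y$ agrees with the assignment of the vertex $v$. Each $z_v$ has degree three, and $z_uz_v=0$ for $uv\in\mathcal E$. The four indicators belonging to an equation $y_iy_jy_l=s$ sum to $(1+sy_iy_jy_l)/2$. Consequently
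$$L\Big(\alpha-\sum_vz_v\Big)=\alpha-\frac N4\le-\frac N{16}.\tag{3.1}$$

**Proposition 3.4.** *There are absolute constants $\lambda\in(0,1/2]$ and $N_0$ with the following property. Let $G$ be as above, with $N\ge N_0$, and let $r\ge N$. Put $\delta=\lambda N/r$ and $\eta=\sin^2\delta$. Then*
$$p=\sum_vx_v^2+2\sum_{uv\in\mathcal E}x_ux_v-2\eta\sum_vx_v+\eta^2\alpha$$
*satisfies*
$$\operatorname{tr}_+(p)=N,\qquad p_{\min}=0,\qquad p_{\max}\le CN,\qquad p^{(r)}_{\rm sch}\le-N\delta^4/128.$$

**Proof.** By the Motzkin–Straus theorem [11], the quadratic part of $p$ is at least $(\sum_vx_v)^2/\alpha$ on the nonnegative orthant. Hence $p\ge(\sum_vx_v-\eta\alpha)^2/\alpha\ge0$ on $Q$. The value $0$ is attained at $\eta$ times the incidence vector of a maximum stable set. Also $p_{\max}\le2N+2|\mathcal E|$.

Note that $\delta^2/2\le\eta\le\delta^2$. It thus suffices to show that $f=p+\eta^2N/32$ does not lie in $T_r$. Suppose that it does. Apply Lemma 3.1 in $N$ variables, with $M=N^2$ and $k=\lfloor\beta\nu/3\rfloor$, and let $\sigma$ be the resulting sum of squares. Since $\sin^2(\delta z(y))=\eta z(y)$, the function
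$$R(y):=\delta^{-4}f(\eta z(y))-\sigma(z(y))$$
satisfies $|R|\le96N^2e^{2N}\lambda^{k-1}$ on $\{\pm1\}^\nu$.

We estimate $L(R)$ in two ways. First, $p(\eta z)=\eta^2(\alpha-\sum_vz_v)$, and $L(\sigma(z))\ge0$ because $3k\le\beta\nu$. So (3.1) gives
$$L(R)\le-\frac{\eta^2N}{32\,\delta^4}\le-\frac N{128}.$$

Second, $R$ has degree at most $6k$. Its multilinear expansion has at most $2^\nu$ coefficients, each bounded in modulus by $\max|R|$. A multilinear monomial of degree at most $6k$ is a product $m_1m_2$ of two monomials of degree at most $3k$. From $L((m_1\pm m_2)^2)\ge0$ we get $|L(m_1m_2)|\le1$. Therefore
$$\frac N{128}\le|L(R)|\le96\cdot2^\nu N^2e^{2N}\lambda^{k-1}.$$
For $N_0$ large we have $k-1\ge\beta N/(24\Delta)$. A sufficiently small absolute constant $\lambda$ then makes this inequality false for all $N\ge N_0$. ∎

**Proof of Theorem 1.2 (iii).** For $n$ above an absolute threshold $n_0$, apply Proposition 3.4 with $N$ the largest multiple of $4\Delta$ not exceeding $n$, so that $N\ge n/2$. For $4\le n\le n_0$, apply Proposition 3.2 and use $r^{-4}\ge n_0^{-4}(n/r)^4$. ∎

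## 4. Concluding remarks

The upper bound has a direct meaning for moments. Let $dn\ge2$, and let $L$ be a linear functional that is nonnegative on $T_{dn}$, with $L(1)=1$. By Section 2.3, $L\circ U_d^{\otimes n}$ is nonnegative on every quadratic that is nonnegative on $Q$. On quadratics it is thus given by a probability measure on $Q$. This measure reproduces $L(x_i)$ and $L(x_ix_j)$ exactly for all $i\ne j$, and its second moments exceed $L(x_i^2)$ by at most $C/d^4$.

An order proportional to $n$ is necessary for any bound in terms of $\operatorname{tr}_+$. For the graphs of Section 3.3, the polynomial $\alpha-\sum_vx_v+\sum_{uv\in\mathcal E}x_ux_v$ has minimum $0$ and $\operatorname{tr}_+=0$. On $\{0,1\}^N$, every element of $T_r$ is a sum of squares of polynomials of degree at most $r$. So (3.1) shows that the error is at least $N/16$ whenever $2\le r\le\beta\nu/3$.

The squares in our certificates are also necessary. The certificates of [5] are nonnegative combinations of products of the $g_j$, and for these the rate $1/r$ cannot be improved. Indeed, the smallest Bernstein coefficient of $(2x-1)^2$ in degree $r\ge2$ is at most $-1/r$.

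We have not optimized the constants, and our results concern quadratics only. The argument of [5] also applies to $\sum_ia_ix_i^2$ plus a multilinear polynomial of any degree. We do not know whether (1.2) extends to this larger class.
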